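# A sharp friction threshold for almost sure global convergence of inertial dynamics in subanalytic quasiconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A heavy ball with constant friction may stop at a non-minimizing critical point of a quasiconvex function. We determine when a friction $\alpha/t$ removes this defect. Let $f$ be coercive, real-analytic and quasiconvex on $\mathbb R^d$. If $0<\alpha\le1$, the solution of $x''+(\alpha/t)x'+\nabla f(x)=0$ converges to the global minimizer for almost every initial position and velocity, however degenerate the other critical points are. For each $\alpha>1$ this fails for some polynomial. More generally, let $f$ be coercive, subanalytic and quasiconvex, with a locally Lipschitz gradient, no non-global local minimizers, and Łojasiewicz exponent $1-1/p$ at its non-minimizing critical points. Then almost every trajectory is minimizing when $\alpha<(p+2)/(p-2)$, and this bound is sharp for every rational $p>2$. When the gradient is globally Lipschitz, the convergence results also hold for an inertial and relaxed proximal method with suitable vanishing stepsizes.

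**Keywords** Quasiconvex minimization · Inertial proximal algorithm · Vanishing damping · Degenerate saddle points · Liouville's formula

**Mathematics Subject Classification** 90C26 · 37N40 · 65K10

## 1 Introduction

We ask whether inertia is enough to solve the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is smooth and quasiconvex. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, "meas" for Lebesgue measure, and $f_*=\inf f$. A trajectory or sequence is *minimizing* if $f$ tends to $f_*$ along it.

A quasiconvex function can have whole hypersurfaces of critical points that are not minimizers. For instance, the gradient flow of $(|x|^2-1)^3$ never enters the unit ball from outside. One reason for introducing the heavy ball system [2]

$$x''(t)+\gamma x'(t)+\nabla f(x(t))=0,\qquad \gamma>0, \tag{2}$$

and the inertial proximal method [1] was that a massive particle can roll past such points. The basic quasiconvex result is due to Goudou and Munier.

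**Theorem 1.1** ([9]) *Let $f$ be a quasiconvex $C^{1,1}$ function on a Hilbert space which attains its minimum. Each solution of (2) converges weakly to a critical point. The convergence is strong whenever this point is not a minimizer.*

Maingé [15] proved the counterpart for a proximal method with inertia and relaxation. He also showed that the limit solves (1) if the proximal stepsizes are unbounded. In that regime, however, one must globally solve nonconvex subproblems which approach (1) itself. Neither theorem says that inertia carries the ball to the minimum, and for (2) this fails on an open set of initial data (Remark 4.1).

**Remark 1.1** The usual routes to global optimality do not settle the question.

- Results for strongly quasiconvex objectives, such as [8,10], concern functions without non-minimizing critical points.
- Normalized subgradient methods [11] need a unit normal to the level set at each iterate, in place of the gradient.
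- The almost sure avoidance theorems of [6,13,16,18] concern saddles with a negative Hessian eigenvalue. At a non-minimizing critical point of a $C^2$ quasiconvex function the whole Hessian vanishes (Remark 2.1).

We show that the answer changes when the friction vanishes at the right rate. Consider the system [5,19]

$$x''(t)+\frac{\alpha}{t}x'(t)+\nabla f(x(t))=0\quad(t\ge1),\qquad (x(1),x'(1))=\xi\in\mathbb R^{2d}, \tag{3}$$

with $\alpha>0$. We study it together with the algorithm of [15], run with a constant relaxation factor $w\in(0,2)$.

**Inertial and Relaxed Proximal Algorithm:**

- Step 0. Pick $\xi=(x_0,x_1)\in\mathbb R^{2d}$.
- Step 1 ($n\ge1$). With $v_n=x_n+\theta_n(x_n-x_{n-1})$, find
$$y_n\in\operatorname{argmin}_x\Big\{f(x)+\frac1{2\lambda_n}|x-v_n|^2\Big\}. \tag{4a}$$
- Step 2. Put
$$x_{n+1}=(1-w)v_n+wy_n, \tag{4b}$$
and return to Step 1.

Given $\alpha>0$, $\lambda>0$ and $\tau\in(0,1/2)$, the parameters are

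$$\theta_n=\Big(\frac n{n+1}\Big)^{a},\qquad \lambda_n=\lambda n^{-q},\qquad a=1+(\alpha-1)\tau,\qquad q=2-2\tau. \tag{5}$$

Thus $\alpha=1$ means $\theta_n=n/(n+1)$, with any $q\in(1,2)$. In contrast with [15], $\theta_n\to1$ and $\lambda_n\to0$. Under our assumptions every subproblem (4a) is strongly convex.

Suppose that $f$ is coercive and quasiconvex, that $\nabla f$ is locally Lipschitz, and that local minimizers are global. Suppose also that $f$ satisfies a Łojasiewicz inequality with exponent $1-1/p$ at its non-minimal levels. We prove the following for (3).

- If $\alpha(p-2)\le p$, the initial data in a given ball that have not reached a prescribed accuracy by time $t$ have polynomially small measure (Theorem 3.1).
- If $f$ is subanalytic and $\alpha(p-2)<p+2$, almost every trajectory is minimizing (Theorem 3.2). This condition is sharp in every dimension, for every rational $p>2$ (Proposition 4.1).

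So the range $0<\alpha\le1$ works for all coercive analytic quasiconvex functions, with no knowledge of $p$, and no larger $\alpha$ does (Corollary 3.1). Nesterov's value $\alpha=3$ has the guarantee of Theorem 3.2 exactly when $p<4$. Both theorems also hold for (4) if $\nabla f$ is $L$-Lipschitz and $(1+w)\lambda L<1$. Without any Łojasiewicz inequality we obtain a weaker statement for (3): if $\alpha\le1$, almost no trajectory converges to a non-minimizer (Theorem 3.3).

The proofs compare volumes and use no stable manifold. The flow of (3) contracts phase volume by exactly $t^{-\alpha d}$. Suppose that $\alpha(p-2)\le p$ and that the ball lingers at a non-minimal level. Quasiconvexity then forces its excess energy to be mostly kinetic, so its speed decays almost like $t^{-\alpha}$. The velocities thus account for almost the whole contraction. Since the positions are also squeezed into a thin layer, only a null set of trajectories can linger forever. For larger $\alpha$, the directions tangent and normal to the critical level must be counted separately.

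**Remark 1.2** The closest earlier work is that of Cabot, Engler and Gadat [5]. They prove the minimizing property under an inequality that excludes non-minimizing critical points. In dimension one, with finitely many critical points and further assumptions, they obtain convergence to a local minimum for an open dense set of data. We use their weighted energy, their integral condition on the friction, and the classical virial identity, which they also employ. Proposition 2.1 is the device behind the strong convergence in [15]. The number $(p+2)/(p-2)$ is the critical value in the Emden–Fowler equation [7]. It is known to govern the behavior of (3) at flat *minima* of convex functions [3,17].

## 2 Basic results and preliminaries

A function is *quasiconvex* if its sublevel sets are convex. If it is also differentiable, then

$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0. \tag{6}$$

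We shall use two assumptions.

**(H1)** $f$ is quasiconvex and differentiable, $\nabla f$ is locally Lipschitz, and $f(x)\to\infty$ as $|x|\to\infty$.

**(H2)** Every local minimizer of $f$ is global.

**Definition 2.1** Let $p\ge2$. A level $c>f_*$ has *order at most $p$* if there are $\eta_0,C_0>0$ such that

$$|f(x)-c|^{1-1/p}\le C_0|\nabla f(x)|\qquad\text{whenever }|f(x)-c|\le\eta_0. \tag{7}$$

Under (H1), a level containing no critical point has order at most $2$, by compactness. Nothing will be assumed at the level $f_*$.

**Proposition 2.1** *Let $f$ be quasiconvex and $C^1$, and let $c'>f_*$. There are $z\in\mathbb R^d$ and $r>0$ such that*

$$r|\nabla f(x)|\le\langle\nabla f(x),x-z\rangle\qquad\text{whenever }f(x)\ge c'. \tag{8}$$

*Proof* Take a closed ball $B(z,r)\subset\{f<c'\}$ and apply (6) to all $y$ in it. □

**Remark 2.1** If $f(\bar x)>c'$, then (8) gives

$$\frac r2|\nabla f(x)|\le\langle\nabla f(x),\bar x-z\rangle\qquad\text{for $x$ near }\bar x. \tag{9}$$

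If $f$ is $C^2$ and $\bar x$ is critical, taking $x=\bar x\pm\varepsilon u$ and letting $\varepsilon\to0$ shows that $\nabla^2f(\bar x)u=0$ for all $u$.

**Proposition 2.2** *Assume (H1)–(H2) and let $c>f_*$. Then $\{f=c\}$ is a null set. If (7) holds, there is $C$ such that*

$$\operatorname{meas}\{x:|f(x)-c|\le u\}\le Cu^{1/p}\qquad(0<u\le\eta_0).$$

*Proof* By (H2), $\{f=c\}$ lies in the boundary of the convex set $\{f<c\}$, so it is null. For $0<|s|\le\eta_0$, the set $\{f=c+s\}$ contains no critical point, by (7). It is therefore the boundary of the convex set $\{f\le c+s\}$. These convex sets lie in a fixed ball, so their boundaries have uniformly bounded area. By the coarea formula and (7), the measure in question is at most $C\int_{-u}^u|s|^{1/p-1}ds$. □

A function is *subanalytic* if its graph is. Real-analytic functions and semialgebraic functions are examples.

**Proposition 2.3** *Let $f$ be subanalytic and satisfy (H1)–(H2), and let $c>f_*$.*

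*(i) The level $c$ has order at most $p$ for some finite $p$.*

*(ii) The set $\{f=c\}$ is a finite union of $C^2$ submanifolds $S$ of dimension less than $d$ with the following property. For $\bar x\in S$, let $P_{\bar x}$ be the orthogonal projection onto the tangent space of $S$ at $\bar x$. Then there is $C=C(\bar x)$ such that*

$$|P_{\bar x}\nabla f(x)|\le C|x-\bar x|\,|\nabla f(x)|\qquad\text{for $x$ near }\bar x. \tag{10}$$

*Proof* The Łojasiewicz inequality for continuous subanalytic functions [4,12] gives $|f-c|^{\vartheta}\le C|\nabla f|$, with $\vartheta<1$, near each point of $\{f=c\}$. Compactness yields (i).

For (ii) we use the existence of strict Thom, or $w_f$, stratifications [12,14], which is the following statement. A continuous subanalytic function $f$ on a closed ball admits a finite $C^2$ stratification, compatible with any prescribed subanalytic subset, such that:

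- $f$ is $C^2$ and of constant rank on each stratum;
- if a stratum $S$ lies in the closure of a stratum $S'$ and $\bar x\in S$, the unit vectors of $\ker d(f|_S)(\bar x)$ are at distance $O(|x-\bar x|)$ from $\ker d(f|_{S'})(x)$ as $x\to\bar x$ in $S'$.

Apply this to the subset $\{f=c\}$ of a ball containing it in its interior. If $S\subset\{f=c\}$, the first kernel is the tangent space of $S$, and $\dim S<d$ by Proposition 2.2. If $S'$ is open, the second kernel is $\nabla f(x)^\perp$. This proves (10) on the open strata. They are dense, so (10) follows by continuity. □

## 3 Convergence analysis

Except in Theorem 3.3, we assume (H1)–(H2). Whenever algorithm (4)–(5) is considered, we also assume

**(H3)** $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$, and $(1+w)\lambda L<1$.

Set $s_n=x_n-x_{n-1}$ and $h_n=w\lambda_n$. By (H3), $y_n$ is the unique solution of $y_n+\lambda_n\nabla f(y_n)=v_n$, and it is a $(1-\lambda L)^{-1}$-Lipschitz function of $v_n$. Since $y_n=v_n+(x_{n+1}-v_n)/w$, we have

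$$s_{n+1}=\theta_ns_n-h_n\nabla f(y_n),\qquad |y_n-x_n|\le C(|s_n|+|s_{n+1}|). \tag{11}$$

The descent lemma, (11) and Young's inequality give a constant $C_1$ such that

$$\begin{aligned}f(x_{n+1})-f(x_n)&\le\langle\nabla f(y_n),s_{n+1}\rangle+C_1(|s_n|^2+|s_{n+1}|^2)\\&\le\frac{\theta_n^2|s_n|^2-|s_{n+1}|^2}{2h_n}+C_1(|s_n|^2+|s_{n+1}|^2).\end{aligned} \tag{12}$$

The following notation lets us treat (3) and (4) together.

- For (3), an *instant* is a real $t\ge1$. We put $V=x'$, $K=|V|^2/2$, $y=x$ and $\varrho=2$.
- For (4), an *instant* is an integer $n\ge2$. We put $t=n^\tau$, $x=x_n$, $y=y_n$, $V=n^{q/2}s_n$, $K=\big((2h_{n-1})^{-1}-C_1\big)|s_n|^2$ and $\varrho=2^\tau$.

In both cases the energy is $E=f(x)+K$. Let $I_j$ be the set of instants in $[2^j,2^{j+1})$, and let $M_j(\cdot)$ be the uniform mean over $I_j$. At the instant $2^j$, the variable $t$ equals $T_j=\varrho^j$, and the energy is denoted by $E_j$. We write $[u]_+=\max\{u,0\}$.

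Fix a ball $\mathcal B\subset\mathbb R^{2d}$ of initial data. Unless stated otherwise, constants $C$ are independent of $\xi\in\mathcal B$ and of time.

The first lemma does not use quasiconvexity.

**Lemma 3.1** *There are $j_0$, $C$ and a sequence $\varepsilon_j\to0$ such that the following holds for all $\xi\in\mathcal B$. From the instant $2^{j_0}$ on, $E$ is nonincreasing, $E\le C$, $|x|\le C$, and $|V|^2/C\le K\le C|V|^2$. Moreover, for $j\ge j_0$:*

*(i1) $M_j(K)\le C(E_j-E_{j+1})$.*

*(i2) For every $c\le E_j$,*
$$E_{j+1}-c\le(\varrho^{-2\alpha}+\varepsilon_j)(E_j-c)+CM_j([f(x)-c]_+).$$

*(i3) At each instant of $I_j$ and for each Borel set $A\subset\mathbb R^{2d}$,*
$$\operatorname{meas}\{\xi:(x,V)\in A\}\le CT_j^{\alpha d}\operatorname{meas}A.$$

*(i4) The length $\int_{I_j}|x'|\,dt$, or $\sum_{n\in I_j}|s_n|$, is at most $T_jM_j(|V|)$. For each orthogonal projection $P$, the vector $t^\alpha PV$ changes by at most $CT_j^{\alpha+1}M_j(|P\nabla f(y)|)$ between the instants $2^j$ and $2^{j+1}$.*

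*Proof* For (3) we have

$$E'=-\frac{2\alpha}tK,\qquad \big(t^{2\alpha}(E-c)\big)'=2\alpha t^{2\alpha-1}(f(x)-c),\qquad (t^\alpha V)'=-t^\alpha\nabla f(x). \tag{13}$$

Together with coercivity, these give global existence, the bounds, (i1), (i2) and (i4). The vector field in the variables $(x,V)$ is locally Lipschitz with divergence $-\alpha d/t$. Liouville's formula gives (i3).

For (4), inequality (12) reads, for large $n$,

$$E(n+1)\le E(n)-\beta_nK(n),\qquad 1-\beta_n=\frac{\theta_n^2(2h_n)^{-1}+C_1}{(2h_{n-1})^{-1}-C_1}.$$

Since $1<q<2$ and $2a-q=2\alpha\tau$, we have $\beta_n=2\alpha\tau/n+O(n^{-q})$. This gives the monotonicity and (i1). The bounds follow from coercivity, because the finitely many earlier iterates depend continuously on $\xi$. Next,

$$E(n+1)-c\le(1-\beta_n)(E(n)-c)+\beta_n[f(x_n)-c]_+,$$

and $\prod_{n\in I_j}(1-\beta_n)\to\varrho^{-2\alpha}$. Iterating over $I_j$ proves (i2).

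For (i3), factor one step as

$$(x_n,s_n)\mapsto(x_n,v_n)\mapsto(x_n,x_{n+1})\mapsto(x_{n+1},s_{n+1}).$$

The first map multiplies volumes by $\theta_n^d$, and the third preserves them. For fixed $x_n$, the difference $x_{n+1}-v_n$ is a $\delta_n$-Lipschitz function of $v_n$, where $\delta_n=h_nL/(1-\lambda L)<1$. So $v_n\mapsto x_{n+1}$ has a $(1-\delta_n)^{-1}$-Lipschitz inverse. Taking preimages under one step therefore multiplies measure by at most $(\theta_n(1-\delta_n))^{-d}$. Now $\sum\delta_n<\infty$ and $\theta_1\cdots\theta_{n-1}=n^{-a}$. Passing from $s_n$ to $V$ contributes a factor $n^{-qd/2}$, and $n^{a-q/2}=t^\alpha$. This proves (i3).

Finally, $|s_n|=n^{\tau-1}|V|$ and $t^\alpha V=n^as_n$. By (11),

$$(n+1)^as_{n+1}-n^as_n=-(n+1)^ah_n\nabla f(y_n).$$

Since $1+a-q=(\alpha+1)\tau$, summation gives (i4). □

The next lemma bounds the mean of the *norm* of the force. Quasiconvexity is what prevents cancellation between forces.

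**Lemma 3.2** *Let $c_0>f_*$ and put $\Delta_j=E_{j-1}-E_{j+2}$. There is $C$ such that, whenever $j>j_0$ and $E_{j+2}\ge c_0$,*

$$M_j\big(|\nabla f(x)|+|\nabla f(y)|\big)\le C\big(\Delta_j+T_j^{-1}\Delta_j^{1/2}\big). \tag{14}$$

*Proof* Put $N=2^j$ and $J=I_{j-1}\cup I_j\cup I_{j+1}$. Take $z,r$ from Proposition 2.1 with $c'=(c_0+f_*)/2$. At every instant of $J$,

$$r|\nabla f(x)|\le\langle\nabla f(x),x-z\rangle+CK. \tag{15}$$

Indeed, either (8) applies, or $f(x)<c'$. In the latter case $K\ge c_0-c'$, while the other terms are bounded.

By (i1) and the Cauchy–Schwarz inequality, the means of $K$ and $|V|$ over $J$ are at most $C\Delta_j$ and $C\Delta_j^{1/2}$. Fix a smooth function $\chi\ge0$, equal to $1$ on $[1,2]$ and supported in $(1/2,3)$.

For (3), the function $\sigma=\langle x',x-z\rangle$ satisfies

$$\langle\nabla f(x),x-z\rangle=2K-\sigma'-\alpha\sigma/t.$$

Multiply by $\chi(t/N)$, integrate by parts and use (15). This gives

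$$r\int_{I_j}|\nabla f(x)|\,dt\le C\int_J\big(K+|V|/N\big)\,dt,$$

which implies (14).

For (4), put $\sigma_n=\langle s_n,x_n-z\rangle$ and $\chi_n=\chi(n/N)$. By (11),

$$h_n\langle\nabla f(y_n),x_n-z\rangle=\theta_n\sigma_n-\sigma_{n+1}+|s_{n+1}|^2.$$

Since $|\chi_n\theta_n-\chi_{n-1}|\le C/N$, summation by parts yields

$$\sum_n\chi_nh_n\langle\nabla f(y_n),x_n-z\rangle\le C\sum_{n\in J}\big(|s_n|^2+|s_n|/N\big).$$

By (11) and $h_n\le C/N$, the same bound holds with $\nabla f(x_n)$ in place of $\nabla f(y_n)$. On $J$, the step $h_n$ is comparable to $N^{-q}$, and $|s_n|$ is comparable to $N^{-q/2}|V|$. Using (15) and $N^{1-q/2}=T_j$, we obtain

$$r\sum_{n\in I_j}|\nabla f(x_n)|\le C\sum_{n\in J}\big(K+|V|/T_j\big).$$

Finally, (11) gives $M_j(|\nabla f(y)-\nabla f(x)|)\le CN^{-q/2}\Delta_j^{1/2}$, and $N^{-q/2}\le T_j^{-1}$. □

We now estimate how fast the energy comes down to a non-minimal level.

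**Lemma 3.3** *Let $c>f_*$ have order at most $p$. Let $0<\nu<\alpha$ satisfy $\nu(p-2)<p$. There are $\eta>0$ and $i_0$ such that, if $i\ge i_0$ and $E_i\le c+\eta$, then*

$$E_j-c\le\varrho^{4\nu}(T_i/T_j)^{2\nu}\qquad\text{for all }j\ge i.$$

*Proof* Take $\eta\le\min\{1,\eta_0\}$. Put $e_j=E_j-c$ and $b_j=\varrho^{2\nu}(T_i/T_j)^{2\nu}$. We show by induction that $e_j\le b_j$ for every $j\ge i$ with $e_{j+1}\ge0$. This is clear for $j=i$ and $j=i+1$, where $b_j\ge1$.

Let $j\ge i+1$ and $e_{j+2}\ge0$. By the induction hypothesis, $e_j\le b_j$ and $\Delta_j\le e_{j-1}\le\varrho^{2\nu}b_j$. On $I_j$ we have $f(x)-c\le e_j$, so (7) gives

$$[f(x)-c]_+\le C_0\min\{\eta,b_j\}^{1/p}|\nabla f(x)|.$$

By (i2) and Lemma 3.2,

$$e_{j+1}\le\big(\varrho^{-2\alpha}+\varepsilon_j+C\eta^{1/p}+CT_j^{-1}b_j^{1/p-1/2}\big)b_j.$$

Since $b_j\ge T_j^{-2\nu}$, we have

$$T_j^{-1}b_j^{1/p-1/2}\le T_j^{-1+\nu(p-2)/p}\to0.$$

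For small $\eta$ and large $i_0$, the bracket is therefore at most $\varrho^{-2\nu}$. Hence $e_{j+1}\le b_{j+1}$, which completes the induction.

For any $j>i$, either $e_j<0$ or $e_j\le e_{j-1}\le b_{j-1}$. This is the asserted bound, and the case $j=i$ is trivial. □

The next lemma shows that most trajectories cross the level.

**Lemma 3.4** *Let $c>f_*$ have order at most $p$, with $\alpha(p-2)\le p$. There are $\eta,\kappa,C>0$ and an integer $m$ such that, for all large $i$,*

$$\operatorname{meas}\{\xi\in\mathcal B:\ E_i\le c+\eta,\ E_{mi}\ge c-\eta\}\le CT_i^{-\kappa}. \tag{16}$$

*Proof* Choose $0<\mu<\nu<\alpha$ such that

$$\kappa:=2\mu/p-(\alpha-\mu)d>0.$$

Take $\eta\le\min\{1,\eta_0/2,(c-f_*)/2\}$, small enough for Lemma 3.3. Fix an integer $m_0\ge3\nu/(\nu-\mu)$, and put $j=m_0i$ and $u=T_j^{-2\mu}$. By Lemma 3.3, $E_i\le c+\eta$ implies $E_j\le c+u$.

*Few trajectories stay close to the level.* Let

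$$\mathcal N=\{\xi\in\mathcal B:\ c-u\le E_{j+1}\le E_j\le c+u\}.$$

For $\xi\in\mathcal N$, (i1) gives $M_j(K)\le Cu$. By Markov's inequality, on at least half of $I_j$ the state $(x,V)$ belongs to

$$A=\{(x,V):\ |f(x)-c|\le C'u,\ |V|^2\le C'u\},$$

for a suitable constant $C'$. Average (i3) over $I_j$, and use Fubini's theorem and Proposition 2.2. This gives

$$\tfrac12\operatorname{meas}\mathcal N\le CT_j^{\alpha d}u^{1/p+d/2}=CT_j^{-\kappa}\le CT_i^{-\kappa}.$$

*The others leave it.* It remains to treat the data with $E_{j+1}<c-u$. Put $g_l=c-E_l$, which is nondecreasing in $l$. Suppose that $l\ge j+2$ and $g_{l+2}\le\eta$. Then $g_l>u$ and $\Delta_l\le g_{l+2}$.

At each instant of $I_l$ we have $c-f(x)\ge g_l$. Either (7) applies, or $c-f(x)>\eta_0$ and then $K\ge\eta_0/2$. In both cases

$$g_l^{1-1/p}\le C_0|\nabla f(x)|+2K/\eta_0.$$

Take means, and use (i1) and Lemma 3.2 with $c_0=(c+f_*)/2$. We get

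$$g_l^{1-1/p}\le C\big(g_{l+2}+T_l^{-1}g_{l+2}^{1/2}\big),$$

with $C$ independent of $\eta$. If $g_{l+2}\le2g_l$, it follows that

$$1\le C\big(\eta^{1/p}+T_j^{-1+\mu(p-2)/p}\big).$$

This is false once $\eta$ is small and $i$ is large. Thus $g_{l+2}>2g_l$ as long as $g_{l+2}\le\eta$.

Since $g_{j+2}>u\ge2^{-2\alpha j}$, we conclude that $g_l>\eta$ for $l=j+2+2\lceil2\alpha\rceil j$. With $m=(3+2\lceil2\alpha\rceil)m_0$, the set in (16) is therefore contained in $\mathcal N$. □

For stronger friction, the speed may decay more slowly than $t^{-\alpha}$. We show that its tangential part still has this rate.

**Lemma 3.5** *Let $f$ be subanalytic. Let $c>f_*$ have order at most $p$, with $p<\alpha(p-2)<p+2$. Then $\{\xi\in\mathcal B:\lim E=c\}$ is a null set.*

*Proof* The assumptions allow us to choose $\nu$ with

$$1<\nu<\frac p{p-2}<\alpha<2\nu-1. \tag{17}$$

First fix $\xi$ with $\lim E=c$. Up to (18), constants may depend on $\xi$, and $j$ is large. Lemma 3.3 gives $E_j-c\le CT_j^{-2\nu}$. By (i1) and Lemma 3.2,

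$$M_j(|V|)\le CT_j^{-\nu},\qquad M_j(|\nabla f(y)|)\le CT_j^{-\nu-1}.$$

By (i4) the path has finite length, so it converges to some $\bar x$. Since $M_j(K)\to0$, we have $f(\bar x)=c$. Summing the lengths, and using (11) for the algorithm, we get

$$|x-\bar x|+|y-\bar x|\le CT_j^{1-\nu}\quad\text{on }I_j.$$

Let $S$ be a manifold from Proposition 2.3 containing $\bar x$. By (10),

$$M_j(|P_{\bar x}\nabla f(y)|)\le CT_j^{-2\nu}.$$

Apply (i4) with the identity and with $P_{\bar x}$. The increments of $t^\alpha V$ are $O(T_j^{\alpha-\nu})$, where $\alpha>\nu$. Those of $t^\alpha P_{\bar x}V$ are $O(T_j^{\alpha+1-2\nu})$, which is summable by (17). Hence there is an integer $R$ such that, at the instant $2^j$ for all $j\ge R$,

$$|x-\bar x|\le RT_j^{1-\nu},\qquad |V|\le RT_j^{-\nu},\qquad |P_{\bar x}V|\le RT_j^{-\alpha}. \tag{18}$$

Now fix $R$, one of the manifolds $S$, of dimension $k<d$, and a compact set $S_0\subset S$. Let $A_j$ be the set of all $(x,V)$ that satisfy (18) for some $\bar x\in S_0$. Cover $S_0$ by $O(\epsilon^{-k})$ balls of radius $\epsilon=T_j^{1-\nu}$ centered on $S_0$.

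The map $\bar x\mapsto P_{\bar x}$ is Lipschitz on $S_0$, and $\epsilon T_j^{-\nu}\le T_j^{-\alpha}$ by (17). So each point of $A_j$ satisfies (18) with $\bar x$ replaced by one of the centers and $R$ replaced by a larger constant. Therefore

$$T_j^{\alpha d}\operatorname{meas}A_j\le CT_j^{\alpha d}\,\epsilon^{d-k}\,T_j^{-\alpha k}\,T_j^{-\nu(d-k)}=CT_j^{(\alpha+1-2\nu)(d-k)}\to0.$$

By (i3), the data whose state lies in $A_j$ at the instant $2^j$ for every $j\ge R$ form a null set. Countably many choices of $R$, $S$ and $S_0$ cover all the data with $\lim E=c$. □

We can now state the two main results. In each, $p$ may depend on the level.

**Theorem 3.1** *Assume (H1)–(H2). Suppose that each level $c>f_*$ has order at most $p$ for some $p$ with $\alpha(p-2)\le p$. For every ball $\mathcal B\subset\mathbb R^{2d}$ and every $\varepsilon>0$, there are $C,\kappa>0$ such that the solutions of (3) satisfy*

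$$\operatorname{meas}\Big\{\xi\in\mathcal B:\ \sup_{s\ge t}f(x(s))\ge f_*+\varepsilon\Big\}\le Ct^{-\kappa}\qquad(t\ge1).$$

*In particular, almost every trajectory is minimizing. Under (H3), the same holds for (4)–(5), with $\sup_{k\ge n}f(x_k)$ and the bound $Cn^{-\kappa}$.*

*Proof* Let $\bar E>f_*+\varepsilon$ bound the energy in Lemma 3.1. Cover $[f_*+\varepsilon,\bar E]$ by finitely many intervals $(c-\eta,c+\eta)$ given by Lemma 3.4, say $N$ of them. Let $m$ be the largest of the associated integers, and $\kappa_0$ the smallest exponent.

For large $i$, discard the sets in (16) for all these intervals and for the indices $i,mi,\dots,m^{N-1}i$. Their total measure is at most $CT_i^{-\kappa_0}$.

For the remaining data and $0\le k<N$, if $E_{m^ki}$ lies in one of the intervals, then $E_{m^{k+1}i}$ lies below that interval. As $E$ is nonincreasing, each interval contains at most one of the $N+1$ values $E_{m^ki}$, $0\le k\le N$. Hence $E_{m^Ni}<f_*+\varepsilon$.

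Since $f(x)\le E$, this proves the estimate with $\kappa=\kappa_0m^{-N}\log_2\varrho$. Letting time tend to infinity, and using countably many $\varepsilon$ and $\mathcal B$, gives the almost everywhere statement. □

**Theorem 3.2** *Let $f$ be subanalytic and satisfy (H1)–(H2). Suppose that each critical value $c>f_*$ has order at most $p$ for some $p$ with*

$$\alpha(p-2)<p+2. \tag{19}$$

*Then, for almost every $\xi\in\mathbb R^{2d}$, the solution of (3) satisfies*

$$f(x(t))\to f_*\qquad\text{and}\qquad\operatorname{dist}(x(t),\operatorname{argmin}f)\to0.$$

*Under (H3), the same holds for the iterates of (4)–(5). If $0<\alpha\le1$, the assumption on the critical values is automatically satisfied.*

*Proof* Work in a ball $\mathcal B$. A noncritical level $c>f_*$ has order at most $2$. By Lemma 3.4, the data with $|\lim E-c|<\eta$ form a null set, since they belong to the set in (16) for all large $i$. Countably many such intervals cover the noncritical levels.

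By (7), the critical values above $f_*$ are isolated, hence countable. Each is the limit of the energy only for a null set of data. This follows from Lemma 3.4 if $\alpha(p-2)\le p$, and from Lemma 3.5 otherwise.

Thus $E\to f_*$ almost everywhere, and so $f(x)\to f_*$. Coercivity gives the statement about the distance. The last assertion follows from Proposition 2.3(i). □

**Corollary 3.1** *Let $f$ be coercive, real-analytic and quasiconvex on $\mathbb R^d$, and let $0<\alpha\le1$. Then $f$ has a unique minimizer $x_*$, the estimate of Theorem 3.1 holds, and almost every solution of (3) converges to $x_*$. Under (H3), the same is true for (4)–(5). For each $\alpha>1$ and each $d$, the convergence statement for (3) fails for some polynomial in this class.*

*Proof* Suppose that $\bar x$ is a local minimizer which is not global. Take a ball $D\subset\{f<f(\bar x)\}$. For small $\varepsilon>0$, quasiconvexity and local minimality force $f=f(\bar x)$ on $\bar x+\varepsilon(D-\bar x)$. By analyticity $f$ would be constant, so (H2) holds.

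If there were two minimizers, $f$ would be constant on the segment joining them, hence on a whole line. This contradicts coercivity.

Proposition 2.3(i) and Theorem 3.1 now apply. The last statement is Proposition 4.1 below, with $p$ a large odd integer. □

Our last theorem needs no Łojasiewicz inequality, no coercivity and no assumption (H2).

**Theorem 3.3** *Let $f$ be quasiconvex and bounded below on $\mathbb R^d$, with a locally Lipschitz gradient. Let $\gamma\ge0$ be continuous on $[1,\infty)$, put $\Gamma(t)=\exp\int_1^t\gamma$, and assume $\int_1^\infty dt/\Gamma=\infty$. Then the initial data for which the solution of*

$$x''+\gamma(t)x'+\nabla f(x)=0$$

*converges to a non-minimizer form a null set. This applies to (3) when $\alpha\le1$.*

*Proof* The energy bounds the speed, so solutions are global. Put $u=\Gamma x'$, so that $u'=-\Gamma\nabla f(x)$. Suppose that $x(t)\to\bar x$ with $f(\bar x)>f_*$. By (9), the function $\varphi=\langle u,\bar x-z\rangle$ satisfies $\varphi'\le-(r/2)|u'|$ for large $t$.

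If $\varphi(t_1)<0$ at such a time, then $\langle x',\bar x-z\rangle\le\varphi(t_1)/\Gamma$ afterwards, and $x$ is unbounded. Hence $\varphi\ge0$ for large $t$. It follows that $u'$ is integrable and that $u$ has a limit $u_\infty$. If $u_\infty\neq0$, then eventually $\langle x',u_\infty\rangle\ge|u_\infty|^2/(2\Gamma)$, and again $x$ is unbounded. Thus $u\to0$.

The flow preserves volume in the variables $(x,u)$. So the data for which $|x(t)|\le R$ and $|u(t)|\le\delta$ for all $t\ge T$ have measure at most $C_dR^d\delta^d$. These sets increase with $T$, so their union obeys the same bound. Let $\delta\to0$, and then $R\to\infty$. □

**Remark 3.1** The definition of $y_n$ was used only through (11) and through its Lipschitz dependence on $v_n$. Theorems 3.1 and 3.2 therefore also hold, under (H3) and (5), for the explicit methods $x_{n+1}=v_n-h_n\nabla f(v_n)$ and $x_{n+1}=v_n-h_n\nabla f(x_n)$, of Nesterov and Polyak type.

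## 4 Sharpness of the assumptions

We first show that (19) cannot be weakened for system (3), even to an equality.

**Proposition 4.1** *Let $d\ge1$, let $p>2$ be rational, and put*

$$f(x)=g(|x|^2-1),\qquad g(u)=u|u|^{p-1}.$$

*Then $f$ is semialgebraic and satisfies (H1)–(H2), with $f_*=-1$. Its only other critical value, $0$, has order at most $p$. If $\alpha\ge(p+2)/(p-2)$, then $f(x(t))\to0$ for a nonempty open set of initial data of (3).*

*Proof* The properties of $f$ follow because $g$ is strictly increasing and $C^2$, and $|\nabla f(x)|=2p|x|\,|f(x)|^{1-1/p}$.

By (13) with $c=f_*$, the energy stays bounded when (3) is solved backwards from a time $t_1$ to time $1$. The flow between these times is thus a homeomorphism of $\mathbb R^{2d}$. It suffices to find an open set of suitable states at one large time $t_1$.

The quantity $\ell^2=t^{2\alpha}(|x|^2|x'|^2-\langle x,x'\rangle^2)$ is constant, since the force is central. While $\rho=|x|>1$,

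$$\rho''+\frac\alpha t\rho'+2p\rho(\rho^2-1)^{p-1}=\ell^2t^{-2\alpha}\rho^{-3}.$$

Put $k=2/(p-2)$, so that $\alpha\ge1+2k$. Make the Emden–Fowler substitution $\rho=1+t^{-k}X(s)$, $s=\log t$. If $\ell^2<1$ and $X$ lies in a compact subset of $(0,\infty)$, then

$$\ddot X+(\alpha-1-2k)\dot X+\Phi'(X)=O(e^{-ks}),\qquad \Phi(X)=2^pX^p-\tfrac k2(\alpha-1-k)X^2.$$

Here the centrifugal term contributes $O(e^{(k+2-2\alpha)s})=O(e^{-3ks})$.

The function $\Phi$ has a strict minimum on $(0,\infty)$ at some $X_*$. Put $H=\dot X^2/2+\Phi(X)-\Phi(X_*)$. Take a small closed disc $D$ centered at $(X_*,0)$, and $\delta>0$ such that $H\ge2\delta$ on its boundary. While $(X,\dot X)\in D$, we have $\dot H\le Ce^{-ks}$.

If $t_1$ is large, a solution that at time $t_1$ is inside $D$, with $H<\delta$ and $\ell^2<1$, therefore never leaves $D$. These conditions define a nonempty open set of states, and for them $|x(t)|\to1$. □

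**Remark 4.1** The same function traps system (2) for every $\gamma>0$. Take $d=1$, and $\delta>0$ so small that $0<f'(x)<\gamma^2(x-1)/4$ on $(1,1+\delta)$. The open triangle $\{1<x<1+\delta,\ -\gamma(x-1)/2<x'<0\}$ is positively invariant, and $f>0$ on it.

Next we show that quasiconvexity is essential. Without it, (19) does not even ensure that saddle points are avoided.

**Proposition 4.2** *Let $f$ be coercive on $\mathbb R\times\mathbb R^2$, with a locally Lipschitz gradient, and equal near the origin to*

$$F(u,y)=|y|^4+u^2|y|^2-u^4.$$

*The origin is an isolated critical point with Łojasiewicz exponent $3/4$, and it is not a local minimizer. For every $\alpha\in(0,3)$, it attracts a nonempty open set of solutions of (3).*

*Proof* The first assertions follow because $F$ is homogeneous of degree $4$, $\nabla F$ vanishes only at $0$, and $F(u,0)=-u^4$.

Put $b=\alpha/3$ and $x=t^{-b}X(s)$, where $ds/dt=t^{-b}$. Near the origin, (3) becomes

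$$\ddot X+\nabla F(X)+\mu X=0,\qquad \mu=b(1-2b)t^{2b-2}.$$

Write $X=(U,Y)$ and $R=|Y|$. The angular momentum $\ell=\det(Y,\dot Y)$ is constant. Define

$$W_\ell=R^4+U^2R^2-U^4+\frac{\ell^2}{2R^2},\qquad H=\tfrac12(\dot U^2+\dot R^2)+W_\ell+\tfrac\mu2|X|^2.$$

Then $\dot H=\dot\mu|X|^2/2$, and $\mu$ tends monotonically to $0$.

The function $W_2$ has a critical point at $(U,R)=(0,1)$, with Hessian $\operatorname{diag}(2,24)$. While $(U,R,\dot U,\dot R)$ stays in a small ball about $(0,1,0,0)$, both the last term of $H$ and the total variation of $H$ after time $t_1$ are $O(|\mu(t_1)|)$.

As in the preceding proof, take $t_1$ large, $\ell$ close to $2$, and the state at time $t_1$ close enough to the center. The solution then never leaves this ball. Thus $X$ is bounded and $x(t)\to0$ on an open set of data. □

**Remark 4.2** Three questions are left open.

1. We do not know whether (H1)–(H2) alone make almost every solution of (3) minimizing when $\alpha\le1$. By Theorem 3.3, a counterexample would need a set of positive measure of non-convergent trajectories.
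2. Our null sets lie in the space of positions and velocities. An arbitrarily small random perturbation of both, with a density, is enough. Starting exactly from rest is not covered.
3. The discrete results use the vanishing stepsizes (5), and sharpness has been proved only for (3). Constant stepsizes would require a different energy estimate and a different volume count.
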